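# Objective-independent optimal constraint descriptions for neighborhood retracts and algorithmic consequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential optimality conditions depend on the functions chosen to describe the feasible set. This work considers feasible sets in $\mathbb R^n$ that are neighborhood retracts, which include all sets given by polynomial or analytic constraints. It determines what the Approximate Karush-Kuhn-Tucker (AKKT) condition and its domain complementary refinements can express as the description varies, auxiliary variables being allowed. The possible conditions are exactly the closed fields of cones that contain one intrinsic field. Each is realized by a single $C^\infty$ inequality with $2n+2$ auxiliary variables, chosen before the objective is known. In particular, one description is optimal for all objectives simultaneously: its AKKT points satisfy the refined conditions in every other description. No constraint qualification or Łojasiewicz inequality is assumed. For semialgebraic sets, the intrinsic field is characterized by the topology of local sublevel sets. The construction proves existence and is not claimed to be efficient.

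**Keywords:** Sequential optimality conditions, domain complementarity, reformulation, augmented Lagrangian method.

**AMS Classification:** 90C46, 90C30, 49J52

# 1 Introduction

We are concerned with problems of the form

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)\le 0,\quad h(x)=0,\tag{1}$$

with continuously differentiable data and a nonempty feasible set $\Omega$.

Without constraint qualifications, the limit points of an algorithm for (1) are assessed through sequential optimality conditions. The AKKT condition [2] is delivered by many methods, but it accepts many non-minimizers. Stronger conditions, such as CAKKT [5], PAKKT [1] and PCAKKT [6], are established for fewer methods or under extra hypotheses. Prado, Santos and Simões [19] looked for a balance between strength and generality by measuring complementarity in the domain of the constraints. Their DCAKKT condition is independent of PAKKT and holds at feasible limit points of the safeguarded augmented Lagrangian method. Its refinement DICAKKT holds there under a Łojasiewicz inequality.

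These conditions all refer to a fixed list of constraints, as does the strongest condition for the augmented Lagrangian method [3]. We ask how much strength can be moved from the algorithm into the constraints. Can $\Omega$ be described once, without knowledge of $f$, so that plain AKKT becomes as strong as all these conditions together, in all descriptions together?

We prove that it can whenever $\Omega$ is a *neighborhood retract*, that is, whenever some continuous map $\Pi$ from a neighborhood of $\Omega$ onto $\Omega$ fixes $\Omega$. Every closed, locally contractible subset of $\mathbb R^n$ has this property [12, IV.8]. Hence polynomial and analytic constraints are covered, however degenerate they are.

Our main result, Theorem 3.1, is a complete classification. We attach to such a set an intrinsic field of cones $\mathcal N_\Omega$. A closed field of cones is the AKKT field of some description with auxiliary variables if, and only if, it contains $\mathcal N_\Omega$. The same holds for DCAKKT and DICAKKT. Thus these conditions can be conjoined without restriction, and a strongest one exists.

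The definition of $\mathcal N_\Omega$ is an approximate version of the weak slope of Degiovanni and Marzocchi [11]. It is also a homotopical analogue of the microsupport of Kashiwara and Schapira [16] and of Vichery's homological subdifferential [21], whose behavior under approximation anticipates our Theorem 2.1. The link with [19] is that domain complementarity has the same form as the growth restriction in the operation $\hat+$ of [16]. Topological stationarity for complementarity and related constraints is studied in [15, 20]. The closest objective-independent constructions known to us are the smooth approximations of epi-Lipschitz sets [8] and of Lipschitz functions [10], which are governed by Clarke's convexified objects.

The main difficulty is the order of the quantifiers. The same level sets must accommodate deformations of $\Omega$ in many competing directions, and no common objective decreases along all of them. We therefore keep $x$ fixed and move an auxiliary, nearly feasible point toward it. Two such points take turns under a periodic clock. The use of a circle to close up a self-map is borrowed from the mapping torus argument of Mather [17].

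Section 2 defines the intrinsic condition and shows that no description can exclude its points. Section 3 proves the classification and derives its algorithmic consequences. Section 4 identifies the condition on semialgebraic sets and gives examples. Section 5 closes the text.

**Notation**

- $\|\cdot\|$ is the Euclidean norm, and $\mathcal B[x,r]$ is the closed ball;
- $\Phi=\frac12(\|c_+\|^2+\|h\|^2)$ is the infeasibility measure of the constraints under discussion;
- *smooth* means $C^\infty$;
- $\beta:\mathbb R\to[0,1]$ is a fixed smooth function with $\beta=0$ on $(-\infty,0]$, $\beta=1$ on $[1,\infty)$ and $\beta'>0$ on $(0,1)$.

# 2 The intrinsic optimality condition

We first specify the reformulations under consideration. They include (1) itself and its usual versions with slack variables.

**Definition 2.1.** *A* description *of $\Omega$ is a finite system $c(x,u)\le0$, $h(x,u)=0$ of $C^1$ constraints on $\mathbb R^n\times\mathbb R^m$, $m\ge0$, whose solution set is the graph of a continuous map $s:\Omega\to\mathbb R^m$.*

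Objectives always depend on $x$ only. The next definition restates the conditions of [2, 19] without reference to the objective.

**Definition 2.2.** *Fix a description, $x^*\in\Omega$ and $v\in\mathbb R^n$. Consider sequences $z^k\to z^*:=(x^*,s(x^*))$, $\mu^k\ge0$ and $\lambda^k$ such that*

$$\sum_i\mu_i^k\nabla c_i(z^k)+\sum_j\lambda_j^k\nabla h_j(z^k)\to(v,0).\tag{2}$$

*The pair $(x^*,v)$ belongs to each of the following fields if the sequences can be chosen as indicated.*

- AKKT field: *$\mu_i^k=0$ whenever $c_i(z^*)<0$.*
- DCAKKT field: *there are radii $\epsilon_k\downarrow0$ with $\epsilon_k\|(\mu^k,\lambda^k)\|\to0$, such that $\mu_i^k=0$ if $c_i<0$ on $\mathcal B[z^k,\epsilon_k]$, and $\lambda_j^kh_j(z^k)\ge0$ if $h_j$ has no zero in that ball.*
- DICAKKT field: *in addition to the DCAKKT requirements, $\mu_i^kc_i(z^k)\to0$ and $\lambda_j^kh_j(z^k)\to0$ for all $i,j$.*

A point $x^*$ satisfies one of these conditions for $f$ exactly when $(x^*,-\nabla f(x^*))$ lies in the corresponding field. Each field in the list contains the next.

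By a *cone field* we mean a closed subset of $\Omega\times\mathbb R^n$ that contains $\Omega\times\{0\}$ and is invariant under positive scaling of the second component. A diagonal argument shows that the three fields above are cone fields.

The following definition involves only the set $\Omega$.

**Definition 2.3** (IAKKT)**.** *A pair $(x^*,v)\in\Omega\times\mathbb R^n$ is* unobstructed *if there are $r,\sigma>0$ with the following property. For every $\epsilon>0$, some continuous map $H:(\Omega\cap\mathcal B[x^*,r])\times[0,r]\to\mathbb R^n$ satisfies, for all $(y,t)$,*

$$\operatorname{dist}(H(y,t),\Omega)\le\epsilon,\qquad\|H(y,t)-y\|\le t+\epsilon,\qquad v^T(H(y,t)-y)\ge\sigma t-\epsilon.\tag{3}$$

*The remaining pairs form the* intrinsic field *$\mathcal N_\Omega$. A point $x^*$ satisfies the* Intrinsic AKKT *(IAKKT) condition if $(x^*,-\nabla f(x^*))\in\mathcal N_\Omega$.*

**Proposition 2.1.** *The set $\mathcal N_\Omega$ is a cone field, and every local minimizer of* (1) *satisfies IAKKT.*

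*Proof.* Invariance under scaling is clear, and (3) fails for $v=0$ and small $\epsilon$. If (3) holds and $\|w-v\|\le\sigma/2$, then

$$w^T(H(y,t)-y)\ge\sigma t/2-(1+\sigma/2)\epsilon.\tag{4}$$

Hence the unobstructed pairs form a relatively open set.

Suppose that $(x^*,-\nabla f(x^*))$ is unobstructed. Letting $\epsilon\to0$ in (3) with $y=x^*$ gives points $y_t\in\Omega$ with $\|y_t-x^*\|\le t$ and $f(y_t)\le f(x^*)-\sigma t+o(t)$. Thus $x^*$ is not a local minimizer. □

The next result extends [19, Theorem 2.1] from local minimizers to all IAKKT points. It needs no assumption on $\Omega$.

**Theorem 2.1.** *Let $(x^*,v)\in\mathcal N_\Omega$. For every description and every sequence $\rho_k\uparrow\infty$, there are $z^k\to z^*$ such that*

$$\rho_k\nabla\Phi(z^k)\to(v,0)\qquad\text{and}\qquad\rho_k\Phi(z^k)\to0.\tag{5}$$

*In particular, $\mathcal N_\Omega$ is contained in the DICAKKT field of every description.*

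*Proof.* Write $F_\rho(x,u)=-v^Tx+\rho\Phi(x,u)$. Fix $\sigma>0$ and let

$$Z_\rho=\{z\in\mathcal B[z^*,\sigma]:\rho\Phi(z)\le\sigma\}.$$

We claim that, for all large $\rho$, some point of $Z_\rho$ satisfies $\|\nabla F_\rho\|\le\sigma$.

Otherwise, for arbitrarily large $\rho$, a partition of unity gives a smooth vector field $V$ with $\|V\|\le1$ everywhere and $\nabla F_\rho^TV<-\sigma$ on $Z_\rho$. Choose $r<\sigma/2$, independently of $\rho$, so that $r\|v\|<\sigma$ and $(y,s(y))\in\mathcal B[z^*,\sigma/2]$ for all $y\in\Omega\cap\mathcal B[x^*,r]$.

Let $z(t)=(x(t),u(t))$ be the trajectory of $V$ that starts at $(y,s(y))$. As long as it remains in $Z_\rho$ and $t\le r$,

$$\rho\Phi(z(t))+\sigma t\le v^T(x(t)-y)\le\|v\|t<\sigma,\qquad\|z(t)-z^*\|<\sigma.$$

So the trajectory cannot leave $Z_\rho$ before time $r$, and $H(y,t)=x(t)$ satisfies the last two inequalities in (3). It satisfies the first one for large $\rho$, because $\Phi(z(t))\le\sigma/\rho$ and $z(t)$ stays in a fixed ball. This contradicts $(x^*,v)\in\mathcal N_\Omega$ and proves the claim.

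Since $\sigma$ is arbitrary, (5) follows. The choices $\mu^k=\rho_kc(z^k)_+$, $\lambda^k=\rho_kh(z^k)$ and $\epsilon_k=1/\rho_k$ then satisfy all the DICAKKT requirements. □

**Remark 2.1.** Every nonzero multiplier in this proof has the same strict sign as its constraint. The sequences therefore also have the sign control of PAKKT and PCAKKT [1, 6].

# 3 One description for all objectives

Throughout this section, $\Omega$ is a neighborhood retract with retraction $\Pi$. In Definition 2.3 we may then require

$$H(y,t)\in\Omega\qquad\text{and}\qquad H(y,0)=y.\tag{6}$$

Indeed, take $H$ with a much smaller tolerance and replace it by $\Pi(y+H(y,t)-H(y,0))$. This works because, on bounded sets, $\|\Pi(x)-x\|\to0$ uniformly as $\operatorname{dist}(x,\Omega)\to0$.

The first auxiliary result assembles the local deformations into one step, which depends continuously on the requested direction.

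**Lemma 3.1.** *Let $K$ be a compact set of unobstructed pairs $(y,w)$ with $\|w\|=1$. There are an open set $U\supset K$ in $\mathbb R^{2n}$ and constants $0<\sigma\le1\le J$ with the following property. For every small $\tau>0$, some continuous map $T_\tau:\Omega\times\mathbb R^n\to\Omega$ satisfies*

$$\|T_\tau(y,w)-y\|\le2J\tau\ \text{ everywhere},\qquad w^T(T_\tau(y,w)-y)\ge\sigma\tau\ \text{ if }(y,w)\in U.$$

*Proof.* We may assume $K\ne\emptyset$. Cover $K$ by sets

$$U_j=\{(y,w):\|y-x_j\|<r_j/4,\ \|w-v_j\|<\sigma_j/4\},\qquad j=1,\dots,J,$$

where $(x_j,v_j)\in K$ has constants $r_j$ and $\sigma_j\le1$ in Definition 2.3. Let $U=\bigcup_jU_j$ and $\sigma=\min_j\sigma_j/4$. Choose continuous functions $\phi_j$ with values in $[0,1]$, equal to one on $U_j$ and to zero outside the set with doubled radii. Take maps $H_j$ satisfying (3) and (6) with $\epsilon=\sigma\tau/(2J)$.

Given $(y,w)$, put $y_0=y$ and

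$$y_j=H_j(y_{j-1},\tau\phi_j(y,w)),$$

where $y_j=y_{j-1}$ if $\phi_j(y,w)=0$. Each step has length at most $2\tau$. Hence $T_\tau(y,w):=y_J$ is well defined and continuous when $4J\tau\le\min_jr_j$. By (4),

$$w^T(y_j-y_{j-1})\ge2\sigma\tau\phi_j(y,w)-2\epsilon.$$

On $U$ some $\phi_j$ equals one, and summation completes the proof. □

The next lemma is the core of the construction. It produces a penalty function whose gradient can be parallel to the $x$-space only in nearly intrinsic directions.

**Lemma 3.2.** *Let $X\subset\mathbb R^n$ be an open ball and $\epsilon\in(0,1)$. There is a smooth function $P:X\times\mathbb R^{2n+2}\to[0,1]$ such that:*

(i) *$P=0$ on a neighborhood of $(\Omega\cap X)\times\{0\}$;*

(ii) *the set $\{P<1\}$ is bounded, and $\operatorname{dist}(x,\Omega)\le\epsilon$ on it;*

(iii) *wherever $\nabla_uP=0$ and $\nabla_xP\ne0$, the pair $(x,\nabla_xP/\|\nabla_xP\|)$ is at distance less than $\epsilon$ from $\mathcal N_\Omega$.*

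*Proof.* **Step 1: moving a point toward $x$.** Apply Lemma 3.1 to

$$K=\{(y,w):y\in\Omega,\ \operatorname{dist}(y,X)\le1,\ \|w\|=1,\ \operatorname{dist}((y,w),\mathcal N_\Omega)\ge\epsilon/2\}.$$

Choose $\omega\in(0,\epsilon/100)$ and a smooth function $\phi:\mathbb R^{2n}\to[0,1]$, compactly supported in $U$, that equals one within distance $7\omega$ of $K$. Set

$$R=\frac\epsilon8,\qquad w(x,y)=\frac{x-y}R,\qquad\gamma(x,y)=\frac\tau R\Big(\sigma\phi(y,w)-9J\big(1-\phi(y,w)\big)\Big).$$

Here and below, $w$ without arguments means $w(x,y)$. Fix $\tau$ so small that Lemma 3.1 applies and

$$|\gamma|\le\omega,\qquad\|\nabla_x\gamma\|\le\omega,\qquad4J^2\tau<\sigma R.$$

For $\eta\ge0$, consider the compact set

$$D_\eta=\{(x,y):x\in\overline X,\ \|w\|\le2,\ \operatorname{dist}(y,\Omega)\le\eta\}.$$

If $(x,y)\in D_0$ and $y'=T_\tau(y,w)$, then

$$\|w(x,y')\|^2-\|w\|^2=-\frac2Rw^T(y'-y)+\frac{\|y'-y\|^2}{R^2}.$$

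The right-hand side is always less than $9J\tau/R$, and it is less than $-\sigma\tau/R$ if $\phi(y,w)>0$. Therefore it is less than $-\gamma(x,y)$.

By compactness, there are $\eta,\delta\in(0,\omega)$ such that $y'=T_\tau(\Pi(y),w)\in\Omega$ is defined on $D_\eta$ and makes the left-hand side less than $-\gamma-5\delta$ there. Let $A:\mathbb R^n\to[0,1]$ be smooth, equal to one within distance $\eta/2$ of $\Omega$, and zero beyond distance $\eta$. Uniform approximation gives a smooth map $T:\mathbb R^{2n}\to\mathbb R^n$ and a radius $r_1>0$ such that

$$(x,y)\in D_\eta,\ \ \|y'-T(x,y)\|\le r_1\quad\Longrightarrow\quad A(y')=1,\ \ \|w(x,y')\|^2\le\|w\|^2-\gamma(x,y)-5\delta.\tag{7}$$

Choose also $r_0\ge r_1$ so large that

$$\|y-T(x,y')\|\le r_0/2\quad\text{whenever }x\in\overline X\text{ and }y,y'\in\mathcal B[x,2R].\tag{8}$$

**Step 2: two points taking turns.** For a clock variable $t\in\mathbb R$, let

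$$\alpha(t)=\beta(t)\beta(5-t),\qquad\ell(t)=\beta(t-2),\qquad r(t)=(1-\ell(t))r_0+\ell(t)r_1.$$

For $x\in X$, define $\psi(x,y,y',t)=\alpha(t)A(y)BC$, where

$$B=\beta\Big(t+\frac{1+\ell(t)\gamma(x,y)-\|w\|^2}{\delta}\Big),\qquad C=\beta\Big(2-\frac{2\|y'-T(x,y)\|^2}{r(t)^2}\Big).$$

If $\psi>0$, then

$$0<t<5,\qquad\|w\|^2<1+\ell(t)\gamma+5\delta,\qquad(x,y)\in D_\eta,\qquad\|y'-T(x,y)\|<r(t).\tag{9}$$

Let $S(x,y,y',t)=(x,y',y,t-3)$. We claim that

$$\psi>0\ \text{ and }\ t\ge4\quad\Longrightarrow\quad\psi\circ S=1.\tag{10}$$

Indeed, here $\ell(t)=1$ and $r(t)=r_1$, so (7) and (9) give $A(y')=1$ and $\|w(x,y')\|<1$. At time $t-3\in[1,2)$ we have $\alpha=1$, $\ell=0$ and $r=r_0$. Thus $B\circ S=1$, and $C\circ S=1$ by (8).

Now put

$$G=\prod_{j\in\mathbb Z}(1-\psi\circ S^j).$$

The product is locally finite, and at each point at most two factors, necessarily consecutive, differ from one. The function $G$ is smooth and invariant under $S$, hence $6$-periodic in $t$. It vanishes near $(x,x,x,3/2)$ for $x\in\Omega\cap X$, because $\psi=1$ there. By (9), on $\{G<1\}$ the variables $y,y'$ are bounded and $\operatorname{dist}(x,\Omega)\le2R+\eta\le\epsilon$.

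**Step 3: the gradient of $G$.** Consider a point at which

$$\nabla_yG=0,\qquad\nabla_{y'}G=0,\qquad\partial_tG=0,\qquad\nabla_xG\ne0.$$

Then $0<G<1$. Suppose that two of the functions $\psi\circ S^j$ are positive. By invariance, we may take them to be $\psi$ and $\psi\circ S$, and (9) and (10) force $3<t<4$. On this interval $\partial_t\psi\ge0$. Moreover $\partial_t(\psi\circ S)>0$, because $\alpha'>0$ on $(0,1)$ and the other factors are positive and nondecreasing in $t$. Hence $\partial_tG<0$, a contradiction.

We may therefore assume that only $\psi$ is positive, and then $t<4$ by (10). The other functions $\psi\circ S^j$ attain their minimum at our point, so $\nabla G=-\nabla\psi$.

Only the factor $C$ depends on $y'$. The equation $\nabla_{y'}C=0$ forces $\beta'$ to vanish at the argument of $C$. This is also true when $y'=T(x,y)$, since that argument is then $2$. Consequently the whole gradient of $C$ vanishes, and the derivatives of $T$, over which we have no control, drop out. We obtain

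$$\nabla_xG=b\Big(\frac{2w}R-\ell\,\nabla_x\gamma\Big),\qquad0=\partial_t\psi=\alpha'ABC+b(\delta+\ell'\gamma).\tag{11}$$

Here $b=\alpha AC\beta'/\delta$, with $\beta'$ evaluated at the argument of $B$.

Since $\nabla_xG\ne0$, we have $b>0$. As $\alpha'\ge0$ for $t<4$ and $\ell'\ge0$, the second equation in (11) gives $\gamma<0$. Hence $\phi(y,w)<1$. Also, the argument of $B$ lies in $(0,1)$, so $\big|\|w\|-1\big|\le6\omega$.

Let $\bar y$ be a point of $\Omega$ nearest to $y$, and let $\bar w=w/\|w\|$. The pair $(\bar y,\bar w)$ is within $7\omega$ of $(y,w)$, so it is not in $K$. Since $\|x-\bar y\|\le2R+\omega\le1$, its distance from $\mathcal N_\Omega$ is less than $\epsilon/2$. By (11), the normalized vector $\nabla_xG/\|\nabla_xG\|$ is within $14\omega$ of $\bar w$. Therefore

$$\operatorname{dist}\big((x,\nabla_xG/\|\nabla_xG\|),\mathcal N_\Omega\big)<\epsilon/2+2R+15\omega<\epsilon.$$

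**Step 4: Euclidean variables.** Write $u=(y-x,\,y'-x,\,\zeta)$ with $\zeta\in\mathbb R^2$, and use polar coordinates

$$\zeta+(0,1)=\varrho\,\big(\cos(\pi t/3),\sin(\pi t/3)\big).$$

Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $(1/2,3/2)$ and equal to one near $1$. By periodicity, $P=1-\chi(\varrho)(1-G)$ is smooth on $X\times\mathbb R^{2n+2}$. Step 2 gives (i) and (ii). If $\nabla_uP=0$ and $\nabla_xP\ne0$, then $\chi>0$, the derivatives of $G$ in $y,y',t$ vanish, and $\nabla_xP=\chi\nabla_xG$. Thus Step 3 gives (iii). □

We can now prove the classification.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^n$ be a nonempty closed neighborhood retract, and let $\mathcal N\subset\Omega\times\mathbb R^n$. The following statements are equivalent.*

1. *$\mathcal N$ is the AKKT, the DCAKKT or the DICAKKT field of some description of $\Omega$.*
2. *$\mathcal N$ is a cone field containing $\mathcal N_\Omega$.*
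3. *There is a smooth function $\hat c\ge0$ on $\mathbb R^n\times\mathbb R^{2n+2}$, with zero set $\Omega\times\{0\}$, such that the AKKT, DCAKKT and DICAKKT fields of the description $\hat c\le0$ all equal $\mathcal N$.*

*Proof.* Theorem 2.1 gives 1 ⇒ 2, and 3 ⇒ 1 is trivial. Assume 2.

Choose pairs $(\bar x^k,v^k)\in\mathcal N$ with $\|v^k\|=1$, such that every pair of $\mathcal N$ with unit second component is the limit of a subsequence. If there are no such pairs, ignore them, and property (c), in what follows. Let $X_k$ be a closed ball containing $\mathcal B[0,k]$ and $\bar x^k$.

We construct numbers $\epsilon_k\in(0,1/k)$ and smooth functions $P_k:\mathbb R^{3n+2}\to[0,1]$, each vanishing near $\Omega\times\{0\}$, with the following properties.

(a) If $x\in X_k$ and $P_k(x,u)<1$, then $\operatorname{dist}(x,\Omega)\le\epsilon_k$, $\|u\|\le\epsilon_k$, and $P_j(x,u)=0$ for all $j<k$.

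(b) If $x\in X_k$, $\nabla P_k\ne0$ and $\|\nabla_uP_k\|\le\|\nabla_xP_k\|$, then $(x,\nabla_xP_k/\|\nabla_xP_k\|)$ is within $\epsilon_k$ of $\mathcal N$.

(c) At some point $\bar z^k=(\bar x^k,u^k)$, we have $\nabla P_k=L_k(v^k,0)$ with $L_k\ge k$.

**Choice of a level.** Take $\epsilon_k$ so small that $P_1,\dots,P_{k-1}$ vanish whenever $x\in X_k$, $\operatorname{dist}(x,\Omega)\le\epsilon_k$ and $\|u\|\le\epsilon_k$. Let $P$ be given by Lemma 3.2 for $\epsilon_k$ and an open ball $X\supset X_k$. By Sard's theorem, some $a\in(0,1)$ is a regular value of both $P$ and $P(\bar x^k,\cdot)$. The latter function takes the values $0$ and $1$, so $P(\bar x^k,\bar u)=a$ for some $\bar u$.

**Insertion of $v^k$.** Near $(\bar x^k,\bar u)$, choose smooth coordinates $(x,\xi)$ such that $\xi=0$ at that point and $P=a+\xi_1$. This change of coordinates leaves $x$ unchanged. It therefore preserves the set where the auxiliary gradient vanishes, and the value of the $x$-gradient on that set.

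Let $\chi:[0,\infty)\to[0,1]$ be smooth and nonincreasing, with $\chi(\theta)=1-\theta$ near $0$ and $\chi=0$ on $[1,\infty)$. For a small $r>0$, put $\theta=\|(x-\bar x^k,\xi)\|^2/r^2$ and replace $P$ in this chart by

$$a+\xi_1-\chi(\theta)\big(\xi_1-\kappa\,(v^k)^T(x-\bar x^k)\big).$$

The $\xi_1$-derivative of this function is at least $1-\chi(\theta)-\kappa\theta|\chi'(\theta)|$. For small $\kappa>0$, this is positive whenever $\theta>0$. At $\theta=0$, the function has value $a$ and gradient $(\kappa v^k,0)$. Thus $a$ is still a regular value, and the modified $P$ satisfies (i)–(iii) with $\mathcal N$ in place of $\mathcal N_\Omega$.

**Rescaling.** For small $d<\min\{a,1-a\}$, the set $\Sigma=\{(x,u):x\in X_k,\ |P-a|\le d\}$ is compact and contains no critical point of $P$. Let $O$ be the open set where $\nabla_xP\ne0$ and $(x,\nabla_xP/\|\nabla_xP\|)$ is at distance less than $\epsilon_k$ from $\mathcal N$. By (iii), $\nabla_uP\ne0$ on the compact set $\Sigma\setminus O$. Hence $M\|\nabla_uP\|>\|\nabla_xP\|$ there, for all large $M$. Define

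$$P_k(x,u)=\chi_k(x)\,\beta\Big(\frac{P(x,Mu)-a+d}{2d}\Big),$$

where $\chi_k$ is a smooth cutoff supported in $X$ and equal to one near $X_k$. Choosing first $d$ small gives (c), with $u^k=\bar u/M$. Choosing then $M$ large gives (a) and (b).

**Summation.** Choose $a_k>0$ with $a_{k+1}\le a_k/2$, such that all derivatives of $a_kP_k$ of order at most $k$ are bounded by $2^{-k}$ on the ball of radius $k$. Then $\hat c=\sum_ka_kP_k$ is smooth. By (a), its zero set is $\Omega\times\{0\}$.

Fix $x^*\in\Omega$. Any finite number of the functions $P_k$ vanish near $(x^*,0)$, and $X_k\supset\mathcal B[x^*,1]$ for large $k$. Moreover, $\nabla P_k\ne0$ requires $0<P_k<1$. Hence (a) shows that, at each point near $(x^*,0)$, at most one $P_k$ has a nonzero gradient. Its index tends to infinity as the point tends to $(x^*,0)$.

Suppose that $z^j\to(x^*,0)$ and $\mu_j\nabla\hat c(z^j)\to(v,0)$, with $\mu_j\ge0$ and $v\ne0$. For large $j$, property (b) applies to the only nonzero gradient at $z^j$. Since $\mathcal N$ is a cone field, $(x^*,v)\in\mathcal N$. So the AKKT field is contained in $\mathcal N$.

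Conversely, let $(x^*,v)\in\mathcal N$ with $\|v\|=1$, and pass to a subsequence along which $(\bar x^k,v^k)\to(x^*,v)$. By (a), $\bar z^k\to(x^*,0)$ and $\hat c(\bar z^k)\le2a_k$. With $\mu_k=1/(a_kL_k)$, we have, for large $k$,

$$\mu_k\nabla\hat c(\bar z^k)=(v^k,0),\qquad\mu_k\hat c(\bar z^k)\le2/k.$$

Because $\hat c\ge0$ everywhere, the DCAKKT requirements hold with any sufficiently small radii. So $\mathcal N$ is contained in the DICAKKT field, and the three fields coincide with $\mathcal N$. □

The description obtained for $\mathcal N=\mathcal N_\Omega$ will be called *optimal*. Theorems 2.1 and 3.1 and Remark 2.1 immediately give the following statements.

**Corollary 3.1.** *Suppose that the feasible set of* (1) *is a neighborhood retract.*

1. *For every $C^1$ objective, the AKKT points of the optimal description are exactly the IAKKT points. They satisfy DICAKKT and PCAKKT in every description, including* (1).
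2. *Every intersection of AKKT, DCAKKT or DICAKKT fields, taken from any nonempty family of descriptions, is the AKKT field of one description.*
3. *Fix $x^*\in\Omega$. There is a description in which AKKT at $x^*$ implies the KKT conditions of* (1), *for every objective, if and only if every $v$ with $(x^*,v)\in\mathcal N_\Omega$ lies in the cone generated by the active gradients $\nabla c_i(x^*)$ and the vectors $\pm\nabla h_j(x^*)$.*

The last item is the counterpart, over all descriptions, of the weakest strict constraint qualifications of [4]. The first applies to every algorithm whose feasible limit points are AKKT points. For the method studied in [19], it removes the Łojasiewicz hypothesis at the price of changing the description.

**Corollary 3.2.** *Let $\Omega$ be a neighborhood retract and $f$ any $C^1$ objective. Apply the safeguarded augmented Lagrangian method of* [7, 19], *without its stopping test, to the optimal description. Then every feasible limit point has the form $(x^*,0)$, where $x^*$ satisfies IAKKT, and hence DICAKKT and PCAKKT for* (1). *All limit points are feasible if, for some $x^0\in\Omega$, each iterate has an augmented Lagrangian value no larger than that of $(x^0,0)$.*

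*Proof.* Feasible limit points are AKKT points [7], so Corollary 3.1 applies. If the penalty parameters $\rho_k$ are bounded, their updating rule gives $\hat c(x^k,u^k)\to0$. Otherwise $\rho_k\to\infty$. Since $\hat c$ and the safeguarded multipliers are nonnegative, the last hypothesis gives

$$f(x^k)+\tfrac{\rho_k}2\,\hat c(x^k,u^k)^2\le f(x^0).$$

Thus $\hat c$ vanishes at every limit point. □

# 4 The intrinsic condition on semialgebraic sets

Let $\Omega$ be closed and semialgebraic. For $x\in\Omega$ and a semialgebraic $C^1$ function $\varphi$, consider the *lower set*

$$L_\delta=\{y\in\Omega:\|y-x\|<\delta,\ \varphi(y)<\varphi(x)\}.$$

By the local conic structure theorem [9], for small $\delta$ the intersection of $\Omega$ with the open ball of radius $\delta$ about $x$ is contractible, and the inclusions between the sets $L_\delta$ are homotopy equivalences. The lower set is empty exactly at local minimizers. We count the empty set as noncontractible.

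We also use the triangulation of compact semialgebraic pairs and of continuous semialgebraic functions on them [9], the Whitehead theorem and the compression lemma [13, Theorem 4.5 and Lemma 4.6]. Finally, McCord's theorem [18, Theorem 6] states that a continuous map is a weak homotopy equivalence if it is one over each member of a basis of open sets of its target.

**Theorem 4.1.** *Let $\Omega$ be closed and semialgebraic. Then $(x^*,v)\in\mathcal N_\Omega$ if, and only if, there are points $x^k\to x^*$ in $\Omega$ and semialgebraic $C^1$ functions $\varphi_k$ such that $\nabla\varphi_k(x^k)\to-v$ and the lower set of $\varphi_k$ at $x^k$ is not contractible.*

*Proof.* Constant functions settle the case $v=0$, so let $v\ne0$.

Suppose first that $(x^*,v)$ is unobstructed, with constants $r,\sigma$. Let $x\in\Omega$ and $\varphi$ satisfy $\|x-x^*\|<r/2$, $\|\nabla\varphi(x)+v\|<\sigma/2$ and $\varphi(x)=0$. Take $H$ as in (3) and (6). Within a ball of small radius $\delta_0$ about $x$, the mean value theorem and (4) give

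$$\varphi(H(y,t))\le\varphi(y)-\sigma t/2+(1+\sigma/2)\epsilon.$$

Put $t_0=\delta_0/2$, and choose $\delta<\delta_0/4$ so that $\varphi<\sigma t_0/4$ on $\mathcal B[x,\delta]$. For small $\epsilon$, the point $H(x,t_0)$ lies in $L_{\delta_0}$, which is thus nonempty.

Any map of a sphere into $L_\delta$ extends to a map of a disc into $\Omega\cap\mathcal B[x,\delta]$. For $\epsilon$ small enough, $H$ keeps the sphere in $L_{\delta_0}$ and carries the disc into $L_{\delta_0}$ at time $t_0$. Hence the lower set is weakly contractible. It has the homotopy type of a CW complex, so it is contractible. The sequences in the statement therefore cannot exist.

Conversely, suppose that they do not exist. Normalize $x^*=0$ and $v=-e_n$, and write $y=(\hat y,y_n)$. There is $\kappa\in(0,1)$ such that lower sets at $y$ are contractible whenever $\|y\|<\kappa$ and $\|\nabla\varphi(y)-e_n\|\le\kappa$. Call $g:\mathbb R^{n-1}\to\mathbb R$ *admissible* if it is semialgebraic and $C^1$, with $\|\nabla g\|\le\kappa$. Put

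$$\Omega[g]=\{y\in\Omega:y_n\le g(\hat y)\}.$$

The next step follows the pattern of the noncharacteristic deformation lemma of [16].

**Claim.** *Let $g_0\le g_1$ be admissible and equal outside a compact box $Q$. Let $O\subset\{\|y\|<\kappa\}$ be an open set containing $\{y:\hat y\in Q,\ g_0(\hat y)\le y_n\le g_1(\hat y)\}$. Then $\Omega[g_1]$ strongly deformation retracts onto $\Omega[g_0]$, and all nonconstant trajectories lie in $O$.*

Let $g_s=(1-s)g_0+sg_1$ and $A_s=\Omega[g_s]\cap O$. Let $A_s^\circ$ be the part of $A_s$ where $y_n<g_s(\hat y)$, and put

$$Y_s=\{y\in\Omega:\hat y\in Q,\ g_0(\hat y)\le y_n\le g_s(\hat y)\}.$$

Three facts are needed.

- The inclusion $A_s^\circ\subset A_s$ is a weak equivalence. Indeed, small open balls of $A_s$ are contractible. So are their intersections with $A_s^\circ$, by the hypothesis applied to $y_n-g_s(\hat y)$. McCord's theorem applies.
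- For $s'>s$ close to $s$, the inclusion $A_s\subset A_{s'}$ is a homotopy equivalence. To see this, triangulate the function $\varsigma$ on the compact set $\{(y,\varsigma):s\le\varsigma\le1,\ y\in Y_\varsigma\}$. For $s'$ close to $s$, the part where $\varsigma\le s'$ deformation retracts onto $Y_s\times\{s\}$. It also deformation retracts onto $Y_{s'}\times\{s'\}$, by increasing $\varsigma$. Thus $Y_s\subset Y_{s'}$ is a homotopy equivalence, and $Y_s$ is a strong deformation retract of $Y_{s'}$. Extend this deformation by the identity on $A_s$.
- For $s>0$, the set $A_s^\circ$ is the increasing union of its open subsets $A_{s'}^\circ$, $s'<s$. Its homotopy groups are therefore the direct limits of theirs.

Consider the values of $s$ such that $A_0\subset A_{s'}$ is a weak equivalence for all $s'\le s$. They form an interval containing $0$. It is open in $[0,1]$ by the second fact, and closed by the other two. So $A_0\subset A_1$ is a weak equivalence. The compression lemma now deforms $Y_1$ into $A_0$, inside $A_1$ and relative to $Y_0$. Extension by the identity on $\Omega[g_0]$ proves the claim.

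It remains to control displacements. Take a nonnegative semialgebraic $C^1$ function $b$, supported in $[-1,1]^{n-1}$, whose integer translates sum to one. Let $L_0\ge1$ bound the gradient of every sum of distinct translates. For small $\tau>0$, set $d=L_0\tau/\kappa$.

Start from a constant function $j\tau$, with $|j\tau|\le\kappa/4$. Subtract, one at a time, the functions $\tau b(\hat y/d-\nu)$, $\nu\in\mathbb Z^{n-1}$, whose supports meet $\{\|\hat y\|\le\kappa/2\}$. All intermediate functions are admissible. Apply the claim at each subtraction, with

$$O=d\big(\nu+(-2,2)^{n-1}\big)\times\big((j-2)\tau,(j+1)\tau\big).$$

Order the indices $\nu$ by their residue classes modulo $4$. The boxes in one class are disjoint, so each point is moved at most once per class. The resulting deformation of $\Omega[j\tau]$ thus moves points by at most $L\tau$, where $L\ge1$ is independent of $\tau$ and $j$. It fixes $\Omega[(j-1)\tau]$, and every trajectory that stays over $\{\|\hat y\|\le\kappa/2\}$ ends in that set.

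Let $r=\kappa/(16L)$, with $r/\tau$ an integer, and concatenate these deformations from level $r$ down to level $-2r$. Points of $\Omega\cap\mathcal B[0,r]$ stay in $\mathcal B[0,\kappa/4]$. Parametrizing by the level $\varsigma$, we obtain a continuous map $E(y,\varsigma)\in\Omega$ with

$$E_n(y,\varsigma)\le\varsigma+\tau,\qquad\|E(y,\varsigma)-y\|\le L(y_n-\varsigma)+2L\tau\qquad\text{for }\varsigma\le y_n.$$

Then $H(y,t)=E(y,y_n-t/L)$ satisfies (3) with $\sigma=1/L$ and $\epsilon=2L\tau$. Since $\tau$ is arbitrarily small, $(x^*,v)$ is unobstructed. □

The following examples place IAKKT among the established conditions.

**Example 4.1** (DCAKKT can be optimal)**.** Consider the constraints $x_1,x_2\ge0$, $x_1x_2\le0$ of [19, Example 3.1]. The lower set of $-v^Tx$ at the origin is empty if $v_1,v_2<0$, and it has two components if $v_1,v_2>0$. So $\mathcal N_\Omega$ contains every pair $(0,v)$ with $v_1v_2\ge0$.

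DCAKKT accepts no other vector at the origin (cf. [14]). Indeed, suppose that

$$(-\mu_1^k+\mu_3^kx_2^k,\ -\mu_2^k+\mu_3^kx_1^k)\to v,\qquad v_1<0<v_2.$$

Since $\epsilon_k\mu_3^k\to0$, the second component gives $x_1^k>\epsilon_k$ for large $k$, so $\mu_1^k=0$. The first component then gives $x_2^k<-\epsilon_k$. Hence $\mu_3^k=0$, a contradiction. The other case is symmetric. Thus no description improves on DCAKKT at this point, whereas PCAKKT also accepts $v=(-1,1)$ [19].

**Example 4.2** (DICAKKT and PCAKKT do not imply IAKKT)**.** Minimize $-x_1-2x_2$ subject to $h(x)=x_2(x_1^2+x_2^2)=0$. With $x^k=(1/k,1/k)$, $\lambda^k=k^2/2$ and $\epsilon_k=k^{-3}$, we have $\lambda^k\nabla h(x^k)=(1,2)$ and $\lambda^kh(x^k)=1/k$. So the origin satisfies DICAKKT and PCAKKT. Translation along the feasible line shows that it does not satisfy IAKKT.

**Example 4.3** (IAKKT differs from Clarke stationarity)**.** The constraints $0\le x_2\le x_1^2$ and $x_2(x_1^2-x_2)\le0$ describe a line and a parabola tangent to it. At the origin, the limiting normal cone, the Clarke normal cone and the cone generated by the active gradients all equal $\{0\}\times\mathbb R$. However, the lower set of $-v^Tx$ has two components whenever $v_1\ne0$. Hence the origin satisfies DICAKKT for every objective, in every description.

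# 5 Final remarks

On neighborhood retracts, the strength of a sequential optimality condition can be built into the constraints, independently of the objective and of the algorithm. Among the conditions given by cone fields, the only limit is the intrinsic field, and one smooth inequality attains it.

The construction uses deformations of the feasible set that are not available from function and gradient evaluations. Moreover, $\hat c$ is locally constant between its transition layers, so it has infeasible stationary points. This is why Corollary 3.2 needs a separate hypothesis to ensure feasibility. We have not determined when an optimal description can be analytic or free of such points, how many auxiliary variables are necessary, or whether Theorem 3.1 holds for arbitrary closed sets.

# References

[1] Andreani, R., Fazzio, N.S., Schuverdt, M.L., Secchin, L.D.: A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences. SIAM Journal on Optimization **29**, 743–766 (2019)

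[2] Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**, 627–641 (2011)

[3] Andreani, R., Haeser, G., Mito, L.M., Ramos, A., Secchin, L.D.: On the best achievable quality of limit points of augmented Lagrangian schemes. Numerical Algorithms (2021). doi:10.1007/s11075-021-01212-8

[4] Andreani, R., Martínez, J.M., Ramos, A., Silva, P.J.S.: Strict constraint qualifications and sequential optimality conditions for constrained optimization. Mathematics of Operations Research **43**, 693–717 (2018)

[5] Andreani, R., Martínez, J.M., Svaiter, B.F.: A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM Journal on Optimization **20**, 3533–3554 (2010)

[6] Andreani, R., Ramos, A., Ribeiro, A.A., Secchin, L.D., Velazco, A.R.: On the convergence of augmented Lagrangian strategies for nonlinear programming. IMA Journal of Numerical Analysis (2021). doi:10.1093/imanum/drab021

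[7] Birgin, E.G., Martínez, J.M.: Practical Augmented Lagrangian Methods for Constrained Optimization. SIAM, Philadelphia (2014)

[8] Cornet, B., Czarnecki, M.-O.: Smooth normal approximations of epi-Lipschitzian subsets of $\mathbb R^n$. SIAM Journal on Control and Optimization **37**, 710–730 (1999)

[9] Coste, M.: An Introduction to O-minimal Geometry. Istituti Editoriali e Poligrafici Internazionali, Pisa (2000)

[10] Czarnecki, M.-O., Rifford, L.: Approximation and regularization of Lipschitz functions: convergence of the gradients. Transactions of the American Mathematical Society **358**, 4467–4520 (2006)

[11] Degiovanni, M., Marzocchi, M.: A critical point theory for nonsmooth functionals. Annali di Matematica Pura ed Applicata **167**, 73–100 (1994)

[12] Dold, A.: Lectures on Algebraic Topology. Springer, Berlin (1972)

[13] Hatcher, A.: Algebraic Topology. Cambridge University Press, Cambridge (2002)

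[14] Helou, E.S., Santos, S.A., Simões, L.E.A.: Analysis of a new sequential optimality condition applied to mathematical programs with equilibrium constraints. Journal of Optimization Theory and Applications **185**, 433–447 (2020)

[15] Jongen, H.Th., Rückmann, J.-J., Shikhman, V.: MPCC: critical point theory. SIAM Journal on Optimization **20**, 473–484 (2009)

[16] Kashiwara, M., Schapira, P.: Sheaves on Manifolds. Springer, Berlin (1990)

[17] Mather, M.: Counting homotopy types of manifolds. Topology **4**, 93–94 (1965)

[18] McCord, M.C.: Singular homology groups and homotopy groups of finite topological spaces. Duke Mathematical Journal **33**, 465–474 (1966)

[19] Prado, R.W., Santos, S.A., Simões, L.E.A.: A novel sequential optimality condition for smooth constrained optimization and algorithmic consequences. Preprint, Optimization Online (2022)

[20] Shikhman, V.: Stationarity in nonsmooth optimization between geometrical motivation and topological relevance. arXiv:2409.04222 (2024)

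[21] Vichery, N.: Homological differential calculus. arXiv:1310.4845 (2013)
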